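# Rates of convergence and efficiency in the single-index mixture cure model under monotonicity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixture cure model in which the probability of being uncured is an unknown monotone function of a linear index and the uncured subjects follow a Cox model. Musta and Yuen fit this model by inserting a kernel-smoothed isotonic estimator of the link into the likelihood. They prove consistency and leave the rate of convergence and the limit distribution open. We first obtain a rate under fewer conditions than they use for consistency. We then show that their estimator, with their bandwidth and without trimming or boundary correction, is $\sqrt n$-consistent, asymptotically normal and semiparametrically efficient for the index, the Cox coefficients and the baseline cumulative hazard. This requires a smooth link and a condition on the tails of the index, which for rectangular designs means three to nine continuous covariates. The lower limit is sharp: with two continuous covariates the error can be of order at least $n^{-2/5}$.

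## 1. Introduction

In many survival studies a part of the population never experiences the event of interest, and censoring hides who belongs to that part. Mixture cure models describe such data through the probability of being uncured (the incidence) and the survival function of the uncured (the latency). Early models were parametric [6]. The usual choice now is a logistic incidence with a Cox latency [20], whose asymptotic theory is given in [11, 16].

Amico, Van Keilegom and Legrand [1] replaced the logistic function by an unknown link, and Lee, Wong and Bandyopadhyay [10] fitted related models with Bernstein polynomials. Musta and Yuen [17] required the link to be monotone, so that the signs of the coefficients keep their meaning. For each value of the other parameters they compute the isotonic maximum likelihood estimator of the link, smooth it, and evaluate the likelihood. Their main result [17, Theorem 4.7] is that the maximizer of this criterion is consistent. We know of no rate or limit distribution for this estimator, or for another estimator in this model.

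This paper proves three results on the estimator of [17].

1. It converges at the rate $n^{-1/3}$, up to an explicit smoothing error. No regularity of the population profile link is needed (Theorem 4.2).
2. With the bandwidth of [17], it is $\sqrt n$-consistent, asymptotically Gaussian and efficient in a class of designs that includes rectangular ones with three to nine continuous covariates and any number of discrete ones (Theorem 4.5). The estimated cure probabilities are asymptotically normal at the rate $n^{-2/5}$ (Corollary 4.6).
3. With two continuous covariates, $\sqrt n$-consistency can fail (Theorem 4.7).

The upper limit of nine comes from our proof, and we do not know whether it is needed.

Sections 2 and 3 recall the model and the estimator. Section 4 states the results and Appendix A proves them. For simulations and a data analysis with the same estimator we refer to [17].

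## 2. Model description

A subject has an event time $T\in(0,\infty]$, where $T=\infty$ means cure, a finite censoring time $C$, and covariates $X\in\mathbb R^d$ and $Z\in\mathbb R^q$, which may overlap. Given $(X,Z)$, the times $T$ and $C$ are independent. We observe $n$ independent copies of $O=(Y,\Delta,X,Z)$, where $Y=\min(T,C)$ and $\Delta=1\{T\le C\}$. The law of $O$ is $P$ and the empirical law is $P_n$. With $\theta=(\gamma,\beta,\Lambda)$, the model is
$$
P(T\le y\mid X,Z)=p_0(X)F_{\theta_0}(y|Z),\qquad p_0(x)=\varphi_0(\gamma_0^Tx),
$$
$$
F_\theta(y|z)=1-1\{y<\tau\}\exp\{-\Lambda(y)e^{\beta^Tz}\}.
$$
Here $\tau$ is the cure threshold, and cumulative hazards are extended by $\Lambda(y)=\Lambda(\tau-)$ for $y\ge\tau$. Fix a truncation level $\alpha>0$. The following conditions hold throughout.

* **(A1)** $X$ and $Z$ are bounded and $\operatorname{Cov}(Z)$ is nonsingular. The vector $\beta_0$ is interior to a compact set $\mathcal B$, and $\Gamma$ is a closed neighbourhood of $\gamma_0$ in the unit sphere.
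* **(A2)** $\Lambda_0$ is continuous with $0<\Lambda_0(\tau)<\infty$. Moreover $P(C>\tau\mid X,Z)>0$, and $P(C>\tau\mid X)$ is bounded away from zero.
* **(A3)** $\varphi_0$ is nondecreasing with values in a compact subset of $(\alpha,1-\alpha)$. For $\gamma\in\Gamma$ the index $\gamma^TX$ has a density, and $\varphi(\gamma^TX)=p_0(X)$ a.s. with $\varphi$ nondecreasing implies $\gamma=\gamma_0$.

All of these are used in [17], where sufficient conditions for the identifiability in (A3) are given. Continuity of $\Lambda_0$ is implicit there in the use of a hazard rate, and the uniform bound in (A2) enters the proof of Proposition 4.1 of that paper. As in [17], the uncured event times have an atom at $\tau$. So $\tau$ equals the largest observed event time with probability tending to one.

## 3. Estimation method

Put $\Delta^\circ=\Delta1\{Y<\tau\}$ and
$$
m_\theta(p)=\Delta\log p+\Delta^\circ\beta^TZ-\Delta\Lambda(Y)e^{\beta^TZ}+(1-\Delta)\log\{1-pF_\theta(Y|Z)\}.
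$$
For an incidence function $p$, the normalized log-likelihood is
$$
\ell_n(\beta,\Lambda,p)=P_n\big[\Delta^\circ\log\Lambda\{Y\}+m_\theta(p(X))\big].
$$
An event at $\tau$ contributes its probability mass, as in [16]. The estimator of [17] is built in three steps.

1. For fixed $\theta$, let $\hat\varphi_\theta$ maximize $P_nm_\theta(\varphi(\gamma^TX))$ over nondecreasing $\varphi$ with values in $[\alpha,1-\alpha]$. If the fitted values are not unique, take the smallest ones. They are extended to a left-continuous step function that is constant outside the range of the observed indices.
2. Put $\hat p_\theta(x)=(K_{h_{n,\gamma}}\hat\varphi_\theta)(\gamma^Tx)$. Here $K$ is a bounded symmetric density with support $[-1,1]$, $K_h=h^{-1}K(\cdot/h)$, and $K_hf$ denotes convolution.
3. Let $\hat\theta_n$ maximize $L_n(\theta)=\ell_n(\beta,\Lambda,\hat p_\theta)$, up to $o_P(1/n)$, over $\gamma\in\Gamma$, $\beta\in\mathcal B$ and nondecreasing step functions $\Lambda$ that jump at the event times before $\tau$. Put $\hat p_n=\hat p_{\hat\theta_n}$.

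The bandwidth used in [17] is
$$
h_{n,\gamma}=n^{-1/5}\big(\max_i\gamma^TX_i-\min_i\gamma^TX_i\big).\tag{1}
$$

### 3.1. Comparison with similar problems in the literature

For an observed response, the rate $n^{-1/3}$ for isotonic profile estimators is proved in [2, 15]. Efficient or nearly efficient estimators have been built from unconstrained kernel estimators [8, 9], from a roughness penalty [15], and from score equations that contain the isotonic estimator [3, 8]. Groeneboom and Hendrickx [8] prefer score equations because the isotonic profile likelihood has a remainder of order $n^{-2/3}$, whereas an argument for a maximizer needs precision $1/n$. Isotonic regression followed by smoothing was used for single-index models in [7]. The first-order behaviour of such a smoother is known [12], but it does not give this precision either.

We use three classical ideas: least favourable directions [18], Murphy's perturbation of a nonparametric hazard estimator [14], and the fact that taking convex minorants is a contraction in the supremum norm, as in Marshall's lemma [13]. The new work lies in showing that the error of the smoothed isotonic estimator changes very little with $\theta$.

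## 4. Asymptotic properties

Two obstacles to a rate are identified in [17]. The population profile link has no explicit form, and $\theta$ is infinite dimensional. We avoid the first by comparing all estimators with $\varphi_0$ and an explicit linear correction of it. We handle the second with one EM step, which moves $\Lambda$ into a class of small entropy and increases the likelihood.

The limit distribution involves a third difficulty. Isotonic estimators are inconsistent at the extreme observations [24], and Step 1 extends these values beyond the data. The smoothed link is therefore wrong by a constant in a boundary layer of width $n^{-1/5}$. If this layer has probability $n^{-\kappa/5}$, it can be expected to be harmless only for $\kappa>5/2$. This explains the exponent $\kappa$ in the following conditions.

* **(A4)** Some coordinate of $X$ with a nonzero coefficient in $\gamma_0$ has a conditional density given the other coordinates. For all nonzero $v\perp\gamma_0$, the variable $\varphi_0'(\gamma_0^TX)v^TX$ is not a.s. a function of $\gamma_0^TX$.
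* **(A5)** There are points $x_-,x_+$ and a constant $A$ such that a.s. $|X-x_-|\le A\gamma_0^T(X-x_-)$ and $|X-x_+|\le A\gamma_0^T(x_+-X)$. With $r_0=\gamma_0^T(x_+-x_-)$, the normalized index $U=\gamma_0^T(X-x_-)/r_0$ has a density on $(0,1)$ that lies between positive multiples of $\rho^{\kappa-1}$, where $\rho(u)=\min(u,1-u)$.

Condition (A4) asks for no smoothness, since $\varphi_0'$ exists almost everywhere. Under (A5) we normalize all indices. Let $V=X-x_--U(x_+-x_-)$, so that $V\perp\gamma_0$ and $|V|=O(\rho(U))$. If $\Pi$ is the projection on $\gamma_0^\perp$, then for $\gamma$ near $\gamma_0$
$$
U^t:=\frac{\gamma^T(X-x_-)}{\gamma^T(x_+-x_-)}=U+t^TV\in[0,1],\qquad t=\frac{\Pi\gamma}{\gamma^T(x_+-x_-)},
$$
and $\gamma-\gamma_0=r_0t+O(|t|^2)$. The estimator is unaffected by this change of scale, so under (A5) links are regarded as functions of the normalized index. We describe $\theta$ by
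$$
\zeta=(t,b,H)=(t,\beta-\beta_0,\Lambda-\Lambda_0),\qquad \|\zeta\|=|t|+|b|+\|H\|_\infty .
$$

The score for the incidence is
$$
\psi_\theta(p)=\partial_pm_\theta(p)=\frac{\Delta}{p}-\frac{(1-\Delta)F_\theta(Y|Z)}{1-pF_\theta(Y|Z)}.
$$
Put $\varepsilon=\psi_{\theta_0}(p_0)$ and $\iota=-\partial_p\psi_{\theta_0}(p_0)\ge\Delta$. Then $E[\varepsilon|X]=0$, and $E[\varepsilon^2|X]=E[\iota|X]$ is bounded away from zero. The derivative of $\psi_\theta(p_0)$ with respect to $(\beta,\Lambda)$ at the true value is
$$
\dot\psi\zeta=-\frac{(1-\Delta)(1-F_{\theta_0})e^{\beta_0^TZ}}{(1-p_0F_{\theta_0})^2}\{H(Y)+\Lambda_0(Y)b^TZ\}.
$$
Define
$$
a_\zeta(u)=\frac{E[\iota\varphi_0'(U)t^TV-\dot\psi\zeta\mid U=u]}{E[\iota\mid U=u]},\qquad D\zeta=\varphi_0'(U)t^TV-a_\zeta(U),\qquad \xi_\zeta=\dot\psi\zeta-\iota D\zeta .
$$
By construction $E[\xi_\zeta|U]=0$. The link $\varphi_0-a_\zeta$ is our substitute for the profile link. Let $J_t$ be the density of the measure $E[\iota1\{U^t\in\cdot\}]$, and let $J=J_0$.

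* **(A6)** (i) On $[0,1]$, $\varphi_0'>0$ and $\varphi_0''$ is Lipschitz. The kernel has a Lipschitz second derivative on $\mathbb R$, and the bandwidth is (1).
 (ii) $J$ is locally Lipschitz with $|J'|=O(J/\rho)$, and $|J_t-J|=O(|t|J)$. The function $a_\zeta$ is Lipschitz with constant $O(\|\zeta\|)$.

The triweight kernel of [17] satisfies (A6)(i). The design conditions hold in the following common situation.

**Proposition 4.1.** *Let $X=(X_c,X_d)$, where $X_c$ ranges over a box in $\mathbb R^\kappa$, $\kappa\ge2$, and $X_d$, which may be absent, takes finitely many values. Let $Z$ consist of coordinates of $X$ and possibly other covariates $Z_o$. Suppose that*

* *given $(X_d,Z_o,C)$, the density of $X_c$ on the box is uniformly Lipschitz and uniformly bounded away from zero;*
* *the coefficients of $X_c$ in $\gamma_0$ are nonzero;*
* *the discrete part of the index has a unique minimizer and a unique maximizer, and the open ranges of the index for the different values of $X_d$ have a connected union.*

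*Then (A5) holds, and (A6)(i) implies (A6)(ii).*

Our first theorem does not use (A5) or (A6). Let $g$ be the density of $\gamma_0^TX$, fix any $A_0\ge1$, and put
$$
B(h)^2=\int(K_h\varphi_0-\varphi_0)^2g+\int(K_hg-A_0g)_+ .
$$
Then $B(h)\to0$ as $h\to0$, because $\varphi_0$ is continuous almost everywhere and $K_hg\to g$ in $L_1$.

**Theorem 4.2.** *For any bandwidths, possibly data dependent,*
$$
|\hat\beta_n-\beta_0|+\|\hat\Lambda_n-\Lambda_0\|_\infty+\|\hat p_n-p_0\|_{L_2(P)}=O_P\big(n^{-1/3}+B(h_{n,\gamma_0})\big).
$$
*If $h_{n,\gamma_0}\to0$ in probability, then $\hat\gamma_n$ is consistent. Under (A4), $|\hat\gamma_n-\gamma_0|$ satisfies the same bound.*

This implies Theorem 4.7 of [17] and its corollary without assumptions (A8)–(A10) of that paper. Under our (A5) and (A6), and for large $A_0$, we have $B(h)^2=O(h^4+h^\kappa)$. Hence $\hat\zeta_n=O_P(n^{-3/10})$ when $\kappa\ge3$.

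Let $M(\zeta)=m_\theta(p_0+D\zeta)$, with first and second derivatives $M_1$ and $M_2$ at $\zeta=0$, and put $Q=-PM_2$. Explicitly,
$$
M_1\zeta=\Delta^\circ b^TZ-P(T<\infty|O)\,e^{\beta_0^TZ}\{H(Y)+\Lambda_0(Y)b^TZ\}+\varepsilon D\zeta .
$$
The next proposition is the main technical result. It applies to all nondecreasing $\Lambda$.

**Proposition 4.3.** *Suppose that (A5) and (A6) hold with $3\le\kappa\le9$. Uniformly over $\|\zeta\|\le n^{-1/4}$,*
$$
P_nm_\theta(\hat p_\theta)-P_nm_{\theta_0}(\hat p_{\theta_0})=P_nM_1\zeta-\tfrac12Q(\zeta,\zeta)+o_P(n^{-1}+\|\zeta\|^2).
$$

Let $\mu=P(\Delta^\circ=1,Y\in\cdot)$ and $w(y)=E[1\{T<\infty,Y\ge y\}e^{\beta_0^TZ}]$. On $[0,\tau]$ the function $w$ is nonincreasing and bounded away from zero. Also $d\mu=w\,d\Lambda_0$ and $PM_1\zeta=-\int w\,dH$. For $\chi=(t,b,v)$ in the Hilbert space $\mathbb H=\gamma_0^\perp\times\mathbb R^q\times L_2(\mu)$, define
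$$
\zeta_\chi=\Big(t,b,\int_0^\cdot v\,d\Lambda_0\Big),\qquad S\chi=\Delta^\circ v(Y)+M_1\zeta_\chi,\qquad \mathcal I=S^*S .
$$

**Proposition 4.4.** *Under (A4)–(A6), $S\chi$ is the efficient score in the direction $\chi$ when the link and the law of $(X,Z,C)$ are unknown. The operator $\mathcal I$ has a bounded inverse.*

**Theorem 4.5.** *Suppose that (A4)–(A6) hold with $3\le\kappa\le9$. For $f=(r_0\Pi c_1,\,c_2,\,c_31_{[0,y]}/w)\in\mathbb H$,*
$$
c_1^T(\hat\gamma_n-\gamma_0)+c_2^T(\hat\beta_n-\beta_0)+c_3(\hat\Lambda_n-\Lambda_0)(y)=P_nS\mathcal I^{-1}f+o_P(n^{-1/2}),
$$
*uniformly over $y\in[0,\tau]$ and bounded $(c_1,c_2,c_3)$. Hence $\sqrt n(\hat\theta_n-\theta_0)$ converges weakly in $\mathbb R^d\times\mathbb R^q\times\ell^\infty[0,\tau]$ to a centred Gaussian element with covariance $\langle f,\mathcal I^{-1}f'\rangle$, and $\hat\theta_n$ is semiparametrically efficient.*

**Corollary 4.6.** *Under the same conditions, let $x$ be a point of the support of $X$ with normalized index $u\in(0,1)$. Then*
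$$
n^{2/5}\{\hat p_n(x)-p_0(x)\}\ \xrightarrow{d}\ \mathcal N\Big(\tfrac12\varphi_0''(u)\int y^2K(y)\,dy,\ \frac{1}{J(u)}\int K^2\Big).
$$

The last theorem shows that three continuous covariates cannot be replaced by two.

**Theorem 4.7.** *Let $X$ have a positive Lipschitz density $f_X$ on $[0,1]^2$, let both coordinates of $\gamma_0$ be positive, and assume (A6)(i). Let $(Z,C)$ be independent of $X$, with $P(C<\tau,\Lambda_0(C)>0)>0$. There are constants $c_->0$ and $c_+$, not depending on $f_X$, such that if $c_-f_X(0,0)+c_+f_X(1,1)\ne0$, then for some $\eta>0$*
$$
\liminf_{n\to\infty}P\big(|\hat\gamma_n-\gamma_0|+|\hat\beta_n-\beta_0|+\|\hat\Lambda_n-\Lambda_0\|_\infty>\eta n^{-2/5}\big)>0 .
$$

The condition excludes at most one value of the ratio $f_X(1,1)/f_X(0,0)$.

## Appendix A: Technical lemmas and proofs

We write $\lesssim$ for a bound up to a constant, and $\preceq$ or $\tilde O$ for a bound up to a fixed power of $\log n$. The letters $c$ and $A$ denote small and large positive constants. Bounds on random quantities are asserted on events whose (inner) probability tends to one. We use three standard tools.

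**(E1)** Let $f$ be fixed and bounded. Simultaneously for all intersections $E$ of at most four half-spaces,
$$
n\,|(P_n-P)f1\{X\in E\}|\lesssim\sqrt{nP(X\in E)\log n}+\log n .
$$
This is the Vapnik–Chervonenkis inequality for relative deviations [4, Theorem 5.1], integrated over the level sets of $f$.

**(E2)** Call a uniformly bounded class *small* if its $L_2$-entropy at scale $\eta$ is $O(1/\eta)$, uniformly over probability measures. Bounded monotone functions form a small class [22, Theorem 2.7.5], and Lipschitz combinations of small classes are small. A small class is Donsker, and for each fixed $\eta>0$
$$
\sup_f\{|(P_n-P)f|-\eta Pf^2\}=O_P(n^{-2/3}).
$$
Indeed, [23, Theorem 2.1] bounds the expected supremum over $Pf^2\le\sigma^2$ by $O(\sqrt{\sigma/n})$ for $\sigma\ge n^{-1/3}$, and one sums over dyadic $\sigma$.

**(E3)** If a signed measure gives absolute mass at most $a$ to every subinterval of $I$, then the integral of $\phi$ over $I$ is at most $a(\sup_I|\phi|+\mathrm{TV}_I\,\phi)$ in absolute value. This is integration by parts.

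**Lemma A.1.** *The class $\mathcal P$ of functions $\varphi(\gamma^Tx)$, with $\gamma\in\mathbb R^d$ and $\varphi$ nondecreasing with values in $[\alpha,1-\alpha]$, is small.*

*Proof.* We use Dudley's sampling argument [5]. Let $M$ functions be $\eta$-separated. By Hoeffding's inequality they are $\eta/2$-separated for the uniform measure on some $m\lesssim\eta^{-4}\log M$ points. Linear functions order these points in $O(m^{2d})$ ways, and each order admits $e^{O(1/\eta)}$ separated monotone sequences. Thus $\log M\lesssim1/\eta+\log\log M$. ∎

***Proof of Theorem 4.2.*** *Step 1: regular hazards.* Let $\mu_n$ be the empirical version of $\mu$. Let $\mathcal W$ be the class of nonincreasing functions from $[0,\tau]$ to $[1/A,A]$. For $\omega\in\mathcal W$ put
$$
\Lambda_\omega=\int_0^\cdot d\mu/\omega,\qquad\Lambda_{n,\omega}=\int_0^\cdot d\mu_n/\omega .
$$
Then $\Lambda_w=\Lambda_0$, and $\tilde\Lambda:=\Lambda_{n,w}$ satisfies $\|\tilde\Lambda-\Lambda_0\|_\infty=O_P(n^{-1/2})$. Let $\tilde\theta=(\gamma_0,\beta_0,\tilde\Lambda)$. For $p\in\mathcal P$ define
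$$
\mathsf d=|\beta-\beta_0|+\|\omega-w\|_{L_2(\mu)}+\|p-p_0\|_2,\qquad l=\Delta^\circ\log\frac w\omega(Y)+m_{(\beta,\Lambda_\omega)}(p)-m_{\theta_0}(p_0).
$$
The function $l$ is a bounded log-likelihood ratio, so $-Pl=P(e^l-1-l)\asymp Pl^2\lesssim\mathsf d^2$. For the reverse bound consider three events.

* On $\{\Delta=0,Y\ge\tau\}$ we have $l=\log\{(1-p)/(1-p_0)\}$. By (A2), $\|p-p_0\|_2\lesssim\|l\|_2$.
* On $\{\Delta=1,Y=\tau\}$ we have $l=\log(p/p_0)-\Lambda_\omega(\tau)e^{\beta^TZ}+\Lambda_0(\tau)e^{\beta_0^TZ}$. Given this event $Z$ has nonsingular covariance, so $|\beta-\beta_0|\lesssim\|l\|_2$.
* On $\{\Delta^\circ=1\}$ we have $|\omega-w|(Y)\lesssim|l|+|p-p_0|+|\beta-\beta_0|+\int_0^Y|\omega-w|\,d\mu$. Conditioning on $Y$ and applying Gronwall's inequality gives $\|\omega-w\|_{L_2(\mu)}\lesssim\|l\|_2$.

Hence $-Pl\asymp\mathsf d^2$. Apply (E2) to $l$ and to
$$
\Lambda_{n,\omega}-\Lambda_\omega-(\tilde\Lambda-\Lambda_0)=\int_0^\cdot(1/\omega-1/w)\,d(\mu_n-\mu).
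$$
Since $m$ has bounded second derivatives, adding $\tilde\Lambda-\Lambda_0$ to both hazards in $l$ changes $P_nl$ by $O_P(n^{-1/2}\mathsf d+n^{-1})$. We conclude that, uniformly in $(\beta,\omega,p)$,
$$
-A\mathsf d^2-O_P(n^{-2/3})\le\ell_n(\beta,\Lambda_{n,\omega},p)-\ell_n(\beta_0,\tilde\Lambda,p_0)\le-c\,\mathsf d^2+O_P(n^{-2/3}).\tag{2}
$$

*Step 2: one EM step.* Given any admissible $(\beta,\Lambda)$ and $p\in\mathcal P$, put
$$
\omega(y)=P_n\Big[\Big\{\Delta+(1-\Delta)\frac{p(1-F_\theta)}{1-pF_\theta}\Big\}e^{\beta^TZ}1\{Y\ge y\}\Big].
$$
The events at $\tau$ ensure that $\omega\in\mathcal W$. Write $d\Lambda=(1+v)\,d\Lambda_{n,\omega}$ and $\Phi_n(v)=\int\{v-\log(1+v)\}\,d\mu_n$. The function $m$ is convex in $\Lambda(Y)$, and the derivative of $P_nm$ at $\Lambda$ in the direction $H$ is $-\int\omega\,dH$. Therefore
$$
\ell_n(\beta,\Lambda,p)\le\ell_n(\beta,\Lambda_{n,\omega},p)-\Phi_n(v).\tag{3}
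$$
As $v-\log(1+v)\gtrsim\min(v^2,|v|)$, every interval $I$ satisfies
$$
\int_I|v|\,d\mu_n\lesssim\sqrt{\mu_n(I)\Phi_n(v)}+\Phi_n(v).\tag{4}
$$

*Step 3: the rate.* At $\tilde\theta$, the link $\hat\varphi_{\tilde\theta}$ has at least the likelihood of $\varphi_0$. So (2) gives $\int(\hat\varphi_{\tilde\theta}-\varphi_0)^2g=O_P(n^{-2/3})$. For $|f|\le1$, Jensen's inequality gives
$$
\int(K_hf)^2g\le A_0\int f^2g+\int(K_hg-A_0g)_+ .
$$
Hence $\|\hat p_{\tilde\theta}-p_0\|_2=O_P(\varrho_n)$, where $\varrho_n=n^{-1/3}+B(h_{n,\gamma_0})$. By (2),
$$
L_n(\hat\theta_n)\ge L_n(\tilde\theta)-o_P(1/n)\ge\ell_n(\beta_0,\tilde\Lambda,p_0)-O_P(\varrho_n^2).
$$
Now (3) and (2), applied to $(\hat\beta_n,\hat\Lambda_n,\hat p_n)$, give $\mathsf d^2+\Phi_n(v)=O_P(\varrho_n^2)$. With (4) this proves the first claim.

*Step 4: the index.* Suppose that $\|\varphi_j(\gamma_j^TX)-p_0\|_2\to0$ with $\gamma_j\in\Gamma$. Helly's theorem and (A3) imply $\gamma_j\to\gamma_0$, which proves consistency.

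For the rate it suffices to rule out that this norm is $o(\delta_j)$, where $\delta_j=|\gamma_j-\gamma_0|>0$. Suppose that it is, and pass to a subsequence with $(\gamma_j-\gamma_0)/\delta_j\to v\perp\gamma_0$. Let $T_j$ be the linear map that changes only the coordinate named in (A4) and satisfies $\gamma_j^TT_jx=\gamma_0^Tx$. The law of $T_jX$ tends to that of $X$ in total variation. Hence
$$
\{\varphi_j(\gamma_0^TX)-\varphi_0(\gamma_0^TT_jX)\}/\delta_j\to0
$$
in probability. It follows that $(\varphi_j-\varphi_0)(\gamma_0^TX)/\delta_j\to-\varphi_0'(\gamma_0^TX)v^TX$ in probability. The limit is then a function of $\gamma_0^TX$, contrary to (A4). ∎

***Proof of Proposition 4.1.*** Take for $x_\pm$ the unique extreme points of the index. The two inequalities in (A5) are then clear.

The density of $U$, and the functions $J_t$ and $Ja_\zeta$, are averages over $(X_d,Z_o,C)$ of densities of the following form. One takes a measure on the box with a Lipschitz density and maps it by the index. For $Ja_\zeta$ this density has Lipschitz norm $O(\|\zeta\|)$, because $H$ enters only through $H(C)$.

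Extend the density to a Lipschitz function on $\mathbb R^\kappa$. Write the box as a signed sum of orthants with apexes at its vertices, oriented so that the index increases. By scaling, an orthant whose apex has index $u_*(t)$ contributes $(u-u_*(t))_+^{\kappa-1}$ times a Lipschitz function of $(u,t)$. Near $0$ only the orthant at $x_-$ contributes, and it has $u_*=0$. Near $1$ use the opposite orientation. Connectedness makes the density of $U$ positive on $(0,1)$. All the required bounds follow. ∎

### Local notation

From now on (A5) and (A6) hold, with $\kappa=2$ or $3\le\kappa\le9$. Put $h=n^{-1/5}$. On the normalized scale the bandwidth is $h_t\le h$, with $h_0/h\to1$ and $|h_t-h_0|\lesssim|t|h$. By (A6), the density of $U^t$ is of order $\rho^{\kappa-1}$.

Let $\delta=\lambda n^{-1/2}\le2n^{-1/4}$ with $\lambda\in\{1,2,4,\dots\}$. **All bounds below are uniform in $\delta$ and in $\|\zeta\|\le\delta$.** Define the following functions of $u$:
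$$
N=n\rho^{\kappa-1},\qquad k=n\rho^\kappa,\qquad s=k^{-1/2}+N^{-1/3}+\delta,\qquad \bar s=s\log^2n,\qquad \bar e=(Nh)^{-1/2}.
$$
Note that $\bar e\ge h^2$. Put $u_1=n^{-0.21}$ if $\kappa=2$. Otherwise put $u_1=n^{-0.595/\kappa}$, so that $u_1/h\to\infty$ and $k_1:=k(u_1)=n^{0.405}$.

The *interior* is the set $\{\rho\ge u_1/4\}$. There $s\asymp N^{-1/3}+\delta$ and $s\le n^{-c}\rho$. An interval $I$ in the interior is *short* if $|I|\le\inf_I\rho$. On a short interval the functions above vary by bounded factors.

Rank the observations by $U^t_i$, with uncensored observations first in case of ties. A *block* is a maximal set of ranks with the same fitted value $p$. Lowering an initial segment of a block, or raising a final segment, cannot increase the likelihood. Hence
$$
\sum_{\text{initial segment}}\psi_{\theta,i}(p)\ge0\ \text{ if }p>\alpha,\qquad\sum_{\text{final segment}}\psi_{\theta,i}(p)\le0\ \text{ if }p<1-\alpha.\tag{5}
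$$
The score is positive for uncensored observations and nonpositive for censored ones. So (5) also holds for segments that split a group of ties. For the same reason, and because we chose the smallest maximizer, every block with $p>\alpha$ begins with an uncensored observation.

**Lemma A.2.** *On $(0,1)$ we have $|\hat\varphi_\theta-\varphi_0|\le s\log n$. The step of $\hat\varphi_\theta$ that contains an interior point $u$ lies within distance $\bar s(u)$ of $u$, and its value is in $(\alpha,1-\alpha)$.*

*Proof.* We may assume $s(u)\log n\le1$. Suppose that $\hat\varphi_\theta(u)\le p:=\varphi_0(u)-s(u)\log n$, and put $\ell=\min(\rho/2,N^{-1/3})$. The observations with $U_i^t>u-\ell$ and fitted value at most $p$ are those with $U_i^t$ in some interval $I\supset(u-\ell,u]$. By (5), $\sum_I\psi_{\theta,i}(p)\le0$.

On the other hand $-\partial_p\psi\ge\Delta$, so each term is at least $\varepsilon_i-A\delta+\frac12\Delta_is\log n$. The expected count $M=nP(U^t\in I)$ satisfies $M\gtrsim N\ell\gtrsim s^{-2}$. By (E1) the sum is at least $Ms(c\log n-A\sqrt{\log n})>0$, a contradiction. The upper bound is symmetric. The claim on steps follows because $\varphi_0'$ is bounded away from zero. ∎

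For interior $u$ define $G_t(u)=\sum_i\varepsilon_i1\{U_i^t\le u\}$ and
$$
W_t(u)=\min_{|p-\varphi_0(u)|\le\bar s(u)}\ \max_{|v-u|\le\bar s(u)}\ \sum_i\psi_{\theta_0,i}(p)\big(1\{U^t_i\le u\}-1\{U^t_i\le v\}\big).\tag{6}
$$
For $I=(u,u']$ we write $G_t(I)=G_t(u')-G_t(u)$, and similarly for other functions. Put
$$
q_\theta=\hat\varphi_\theta-\varphi_0+a_\zeta,\qquad R(\ell)=1+\delta Ns+Ns^2\ell+\sqrt{\delta N\ell}.
$$

**Lemma A.3.** *For short intervals $I$,*
$$
\Big|\sum_{U_i\in I}\xi_{\zeta,i}\Big|\preceq\sqrt{\delta(N|I|+1)},\tag{7}
$$
$$
n\int_IJq_\theta=(G_t-W_t)(I)+\tilde O(R(|I|)).\tag{8}
$$
*In the interior $|W_t|\preceq Ns^2$, and for $|t|,|t'|\le\delta$,*
$$
|G_t-G_{t'}|+|W_t-W_{t'}|\preceq\sqrt{|t-t'|k}+1+\delta Ns.\tag{9}
$$

*Proof.* Given $U_1,\dots,U_n$, the variables $\xi_{\zeta,i}$ are independent and centred. They are $O(\delta)$ and come from a fixed small class. For a fixed set of $m$ observations, symmetrization and the entropy integral bound the expected supremum of their sum by $A\sqrt m\int_0^{A\delta}\eta^{-1/2}d\eta\lesssim\sqrt{m\delta}$. The bounded differences inequality and a union bound over the at most $n^2$ runs of consecutive observations give (7).

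Next let $W^\theta(u)\ge0$ be the sum of $\psi_{\theta,i}(\hat p)$, where $\hat p=\hat\varphi_\theta(u)$, over the observations that have fitted value $\hat p$ and $U_i^t\le u$. Complete interior blocks sum to zero by (5). Hence
$$
W^\theta(I)=\sum_{U_i^t\in I}\psi_{\theta,i}(\hat\varphi_\theta(U_i^t)).\tag{10}
$$
We claim that $W^\theta(u)$ equals the right side of (6) with $\psi_\theta$ in place of $\psi_{\theta_0}$. For $p=\hat p$, monotonicity of $\psi$ and (10) bound the sum by $W^\theta(u)-W^\theta(v)\le W^\theta(u)$ for every $v$. For $p\le\hat p$ the sum is at least $W^\theta(u)$ when $v$ is the left end of the step containing $u$. For $p\ge\hat p$ the same is true at the right end. This proves the claim.

The sum in (6) has $\tilde O(Ns)$ terms, so $|W^\theta-W_t|\preceq\delta Ns$. In each term $\psi_{\theta_0,i}(p)=\varepsilon_i+\tilde O(s)$. Thus (E1) gives $|W_t|\preceq\sqrt{Ns}+Ns^2\lesssim Ns^2$, where we used $Ns^3\ge1$.

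Changing $t$ to $t'$ affects only the observations that cross $u$ or $v$. These lie in wedges with expected count $O(|t-t'|k)$. So (9) also follows from (E1).

To prove (8), expand the terms of (10):
$$
\psi_{\theta,i}(\hat\varphi_\theta(U_i^t))=\varepsilon_i+\xi_{\zeta,i}-\iota_iq_\theta(U_i^t)+\tilde O(s^2).
$$
The sum of the $\xi_{\zeta,i}$ is bounded by (7), after replacing $U_i^t$ by $U_i$ at a cost of $\tilde O(\delta^2k+\delta)$. Cut $I$ into $O(1+|I|/s)$ parts of length at most $s$. On each part, Lemma A.2 and monotonicity show that $q_\theta$ has supremum and variation $\tilde O(s)$. By (E1), (E3) and (A6),
$$
\Big|\sum_{U_i^t\in I}\iota_iq_\theta(U_i^t)-n\int_IJq_\theta\Big|\preceq(1+|I|/s)\,s\sqrt{Ns}+\delta Ns|I|\lesssim Ns^3+Ns^2|I| .
$$
Since $Ns^3\lesssim1+\delta Ns$, all errors are $\tilde O(R(|I|))$. ∎

**Lemma A.4.** *Let $e_\theta(u,h')=K_{h'}\hat\varphi_\theta(u)-\varphi_0(u)$. For $h/2\le h'\le h$ and $\rho(u)\ge\max(u_1/2,4h)$, the partial derivatives of $e_\theta$ in $(u,h')$ of order $j=0,1,2$ are $\tilde O(h^{-j}(\bar e+\delta))$.*

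*Proof.* Let $I\subset[u-h,u+h]$. If $s\le h$, then (8), (E1) and (E3) give $|\int_Iq_\theta|\preceq h\bar e+s^2$. If $s>h$, Lemma A.2 gives $|\int_Iq_\theta|\preceq hs$. Now
$$
\min(s^2,hs)\le s^{3/2}h^{1/2}\lesssim h(\bar e+\delta).
$$
So (E3) proves the bound for $K_{h'}q_\theta$. The remaining terms are $-K_{h'}a_\zeta$ and $K_{h'}\varphi_0-\varphi_0$. Their derivatives of order $j$ are $O(\delta h^{-j})$ and $O(h^{2-j})$. ∎

Near the ends of $[0,1]$ the expansion (8) is too crude. There we use that a small change of $t$ exchanges few observations, and that only exchanges across a jump of the fit matter. Such jumps are rare, for the same reason that the convex minorant of a random walk has few vertices [19].

**Lemma A.5.** *Let $\varepsilon_1,\dots,\varepsilon_m$ be independent and centred, with $|\varepsilon_i|\le c_1$ and variances at least $c_0>0$. For $M\ge1$ and $\sigma\ge m^{-1/2}$,*
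$$
P(\varepsilon_1+\dots+\varepsilon_v\ge-M-\sigma v\text{ for all }v\le m)\lesssim M\sigma .
$$

*Proof.* We may assume that $M\sigma$ is small. Let $Z_v=M+c_1+\sigma v+\varepsilon_1+\dots+\varepsilon_v$. Stop at the first time $v_*$ at which $Z_v\notin[c_1,c_0/(8\sigma)]$ or $v=m$. Until then, $Z_v-2\sigma Z_v^2/c_0$ has drift at most $-\sigma$, and at time $v_*$ it is at least $Z_{v_*}/2\ge0$. Hence $EZ_{v_*}/2+\sigma Ev_*\le M+c_1$. On the event in the statement, either $Z_{v_*}>c_0/(8\sigma)$ or $v_*=m$. Apply Markov's inequality to both cases. ∎

**Lemma A.6.** *Let $\mathcal E=[-u_1,2u_1]\cup[1-2u_1,1+u_1]$.*

*(a) If $3\le\kappa\le9$, then $\int_{\mathcal E}|\hat\varphi_\theta-\hat\varphi_{\theta_0}|\preceq u_1n^{0.091}(\delta+\delta^2k_1)$.*

*(b) If $\|\zeta\|,\|\zeta'\|\le\delta$ and $t=t'$, then $\int_{\mathcal E}|\hat\varphi_\theta-\hat\varphi_{\theta'}|\preceq u_1\delta$. This includes $\kappa=2$.*

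*Proof.* We prove (a) at the left end. The right end is treated in the same way, counting ranks from the top.

Label the observations so that $U_1<\dots<U_n$, and consider ranks $j$ with $U_j\lesssim u_1$. Let $\pi(j)$ be the rank of $U_j^t$ and let $\nu_j=\#\{i:|U_i-U_j|\le A\delta U_j\}$. Then $|\pi(j)-j|<\nu_j$. By (E1),
$$
j\preceq1+k(U_j)\preceq j,\qquad \nu_j\preceq1+\delta j,\qquad U_j-U_{j-1}\preceq u_1/j,\tag{11}
$$
where $U_0=-u_1$. Also by (E1), runs of censored observations have length $\tilde O(1)$.

Let $p_j$ and $p_j'$ be the fitted values of rank $j$ under $\theta_0$ and $\theta$. A *knot* is $0$ or the last rank of a block of either fit. The knots cut the ranks into *pieces*, on which both sequences are constant. Call $j$ *suspect* if $\nu_j\ge2$ and some knot is within $\nu_j$ of $j$. Put
$$
\Sigma=\sum_{j:\,U_j\le3u_1}j^{-1}1\{j\text{ is suspect}\}.
$$

*Step 1: a deterministic bound.* Let $l$ end a block of $p$, with $U_l\le3u_1$, and put $E=\{j\le l:p_j'>p_j\}$. This set is a union of pieces. It meets the blocks of $p$ in final segments and the blocks of $p'$ in initial segments. By (5),
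$$
\sum_{j\in E}\psi_{\theta_0,j}(p_j)\le0\le\sum_{j:\,\pi(j)\in E}\psi_{\theta,j}(p'_{\pi(j)}).
$$
Replace $\pi(j)$ by $j$ on the right. This affects only those $j$ for which $j$ and $\pi(j)$ lie in different pieces and one of them is at most $l$. As many observations enter $\{1,\dots,l\}$ as leave it. So the number of affected terms is at most twice the number of suspect $j\le l$, which is at most $2l\Sigma$. Replacing $\theta$ by $\theta_0$ costs $O(\delta l)$. Since $-\partial_p\psi\ge\Delta$,
$$
\sum_{j\in E}\Delta_j(p_j'-p_j)\lesssim l(\delta+\Sigma).
$$
The lowest rank of a piece in $E$ starts a block with value above $\alpha$ in one of the two fits. That rank is therefore uncensored or suspect. As censored runs are short, the length of the piece is, up to logarithms, at most the number of its uncensored or suspect ranks. Hence
$$
\sum_{j\le l}(p_j'-p_j)_+\preceq l(\delta+\Sigma).
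$$
The left side is convex in $l$ between consecutive block ends of $p$, and by Lemma A.2 there is a block end in $(2u_1,3u_1)$. So the bound holds for every $l$ up to that block end. The negative part is bounded by exchanging the two fits.

Moving the jumps of $\hat\varphi_\theta$ from the order statistics of $U^t$ to those of $U$ changes the integral by $O(\delta u_1)$. The spacing bound in (11) and summation by parts now give
$$
\int_{-u_1}^{2u_1}|\hat\varphi_\theta-\hat\varphi_{\theta_0}|\preceq u_1(\delta+\Sigma).
$$
The same argument proves (b). There we rank by $U^t$ for both fits, so no observation moves and $\Sigma$ is absent.

*Step 2: suspect ranks are rare.* Put $\mathfrak b=n^{0.091}$. For $u\lesssim u_1$ and $\kappa\le9$,
$$
ks^2\lesssim1+(k_1u_1^2)^{1/3}+k_1\delta^2\lesssim\mathfrak b .
$$
By Lemma A.2 and (11), the fitted score of observation $i$ under either fit is $\varepsilon_i+\tilde O(\sqrt{\mathfrak b/i})$.

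Let $j$ be suspect. Apply (5) to the $v\le j/2$ ranks on each side of the nearby knot. The observations involved differ from $\{j+1,\dots,j+v\}$ and $\{j-v+1,\dots,j\}$ in $\tilde O(1+\delta j)$ elements. With $M_j=(1+\delta j)\log^An$ and $\sigma_j=\sqrt{\mathfrak b/j}\,\log^An$, we obtain
$$
\sum_{i=j+1}^{j+v}\varepsilon_i\ge-M_j-\sigma_jv,\qquad\sum_{i=j-v+1}^{j}\varepsilon_i\le M_j+\sigma_jv\qquad(v\le j/2).\tag{12}
$$
If $j\le4\nu_j$, which covers the knot $0$, then (12) holds trivially.

The event (12) does not depend on $\theta$. Given $X_1,\dots,X_n$, its two halves are independent, so by Lemma A.5 it has probability $\tilde O(\mathfrak b(1+\delta j)^2/j)$. Thus $\sup_\theta\Sigma$ is bounded by a variable whose conditional mean is, up to logarithms, at most
$$
\mathfrak b\sum_j\frac{1\{\nu_j\ge2\}}{(1+k(U_j))^2}+\mathfrak b\,\delta^2k_1 .
$$
Counting pairs, the last sum has expectation $\lesssim\int N\,\delta k\,(1+k)^{-2}du\preceq\delta$. Markov's inequality and a union bound over the $O(\log n)$ values of $\delta$ give $\Sigma\preceq\mathfrak b(\delta+\delta^2k_1)$. ∎

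***Proof of Proposition 4.3.*** Call a quantity *negligible* if it is $\tilde O(n^{-c}\lambda^2)$; recall that $\lambda^2=n\delta^2$. We show that
$$
nP_n\big[m_\theta(\hat p_\theta)-m_{\theta_0}(\hat p_{\theta_0})-M(\zeta)+M(0)\big]\tag{13}
$$
is negligible. This suffices. Indeed $M(\zeta)-M(0)=M_1\zeta+\frac12M_2(\zeta,\zeta)+O(\delta^3)$. The functions $M_2(\zeta,\zeta)/\delta$ are $O(\delta)$ and form a small class, uniformly in $\delta$. So $E\sup|(P_n-P)M_2(\zeta,\zeta)|\lesssim\delta^{3/2}n^{-1/2}\le n^{-1/4}\delta^2$.

*Step 1: observations with $\rho(U_i)<u_1$.* Each contributes $O(\delta+|\hat p_\theta-\hat p_{\theta_0}|(X_i))$ to (13). By monotonicity,
$$
|\hat p_\theta-\hat p_{\theta_0}|(X_i)\le K_{h_0}\big[\hat\varphi_\theta(\cdot+A\delta u_1)-\hat\varphi_\theta(\cdot-A\delta u_1)+|\hat\varphi_\theta-\hat\varphi_{\theta_0}|\big](U_i).
$$
The sum of $K_{h_0}(U_i-v)$ over these observations is $\tilde O(N(u_1))$ and vanishes for $v\notin\mathcal E$. By Lemma A.6 their total contribution is
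$$
\tilde O\big(k_1n^{0.091}(\delta+\delta^2k_1)\big)=\tilde O(\lambda n^{-0.004}+\lambda^2n^{-0.099}),
$$
which is negligible.

*Step 2: reduction for the other observations.* From here on, sums run over $U_i\in\mathcal C=[u_1,1-u_1]$, and bounding integrals run over $\{\rho\ge u_1/2\}$. Put
$$
e=e_{\theta_0}(\cdot,h_0),\qquad e_i=e(U_i),\qquad r_i=(\hat p_\theta-\hat p_{\theta_0}-D\zeta)(X_i).
$$
By Taylor's formula, observation $i$ contributes
$$
(\varepsilon_i-\iota_ie_i)r_i+e_i\xi_{\zeta,i}+O\big(r_i^2+(\delta+e_i^2)|r_i|+\delta e_i^2+\delta^2|e_i|\big).\tag{14}
$$

Say that a function $\phi$ is *controlled by* $\bar r$ if $|\phi|+h|\phi'|\preceq\bar r$. Lemma A.4 with $\delta=n^{-1/2}$ shows that $e$ is controlled by $\bar e$. Hence $\sum e_i^2\preceq1/h$, and the last two terms in (14) are negligible. Applying (7) and (E3) on intervals of length $h$ gives $|\sum e_i\xi_{\zeta,i}|\preceq\sqrt\delta/h$, which is also negligible.

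Suppose that $\phi$ is controlled by one of the functions $\bar r$ in the table below. Let $f$ be $\varepsilon$ or a coordinate of $\varepsilon V$, and let $|t'|\le\delta$. Then (E1) and (E3), on intervals of length $h$, give
$$
\Big|\sum f(O_i)\phi(U_i^{t'})\Big|+\sum|e_i\phi(U_i^{t'})|\preceq\int N\bar e\,\bar r,\qquad\sum\phi(U_i^{t'})^2\preceq\int N\bar r^2.\tag{15}
$$
For $3\le\kappa\le9$, direct integration gives the following bounds, up to logarithms.

| row | $\bar r$ | $\int N\bar e\,\bar r$ | $\int N\bar r^2$ |
|---|---|---|---|
| 1 | $1/(Nh)$ | $n^{-1/5}u_1^{-(\kappa-3)/2}\le n^{-1/600}$ | $n^{-1/600}$ |
| 2 | $N^{-2/3}$ | $n^{-1/25}$ | $n^{-1/25}$ |
| 3 | $\delta N^{-1/3}/h$ | $\lambda n^{-1/30}$ | $\lambda^2n^{-4/15}$ |
| 4 | $\delta^2/h$ | $\lambda^2n^{-1/5}$ | $\lambda^2n^{-1/10}$ |
| 5 | $\bar e\sqrt\delta$ | $\lambda^{1/2}n^{-1/20}$ | $\lambda n^{-3/10}$ |
| 6 | $\delta h$ | $\lambda n^{-1/10}$ | $\lambda^2n^{-2/5}$ |
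| 7 | $\bar e\,\delta/h$ | $\lambda n^{-1/10}$ | $\lambda^2n^{-2/5}$ |
| 8 | $\bar e\sqrt{\delta\rho}\,N^{-1/6}/h$ | $\lambda^{1/2}n^{-1/60}$ | $\lambda n^{-1/30}$ |

So any part of $r_i$ that is controlled by these functions makes a negligible contribution to (14). For the term $\delta|r_i|$ this follows from the Cauchy–Schwarz inequality.

*Step 3: decomposition of $r_i$.* We have the identity
$$
\begin{aligned}
r_i={}&\{\varphi_0(U_i^t)-\varphi_0(U_i)-\varphi_0'(U_i)t^TV_i\}+\{e_\theta(U_i^t,h_t)-e_\theta(U_i,h_0)\}\\
&+(a_\zeta-K_{h_0}a_\zeta)(U_i)+K_{h_0}(q_\theta-q_{\theta_0})(U_i).
\end{aligned}
$$
The first term is $\frac12\varphi_0''(U_i)(t^TV_i)^2+O(\delta^3)$. Its sum against $\varepsilon_i$ is $\tilde O(\sqrt n\delta^2+n\delta^3)$, and its other contributions are negligible because it is $O(\delta^2)$.

Write the second term as the integral of its derivative along the segment from $(U_i,h_0)$ to $(U_i^t,h_t)$. By Lemma A.4, (15) applies to the integrand with rows 4 and 7. The third term is controlled by row 6.

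For the fourth term, choose $t^*$ within $O(1/n)$ of $t$ from a deterministic grid of polynomial size in $\{|t|\le\delta\}$. Let $\Psi$ be the function $G_{t^*}-W_{t^*}-G_0+W_0$, truncated at $\pm\sqrt{\delta k}\log^An$. By (8) and (9), for $A$ large and $|I|\le2h$,
$$
n\int_IJ(q_\theta-q_{\theta_0})=\Psi(I)+\tilde O(R(h)).
$$
Define
$$
\mathcal T\Psi(x)=-\int\Psi(u)\,\partial_u\Big\{\frac{K_{h_0}(x-u)}{nJ(u)}\Big\}\,du .
$$
Integration by parts shows that $K_{h_0}(q_\theta-q_{\theta_0})-\mathcal T\Psi$ is controlled by $R(h)/(Nh)$, and hence by rows 1–5. It remains to treat $\mathcal T\Psi$. Let $\Psi^\circ=E[\Psi\mid X_1,\dots,X_n]$.

*Step 4: the centred part.* Condition on $X_1,\dots,X_n$, which fixes $h_0$. The variable $\Psi(u)$ depends only on the observations with $|U_i-u|\le2\bar s(u)$. Cut the integral defining $\mathcal T(\Psi-\Psi^\circ)(x)$ into $O(1+h/\bar s)$ parts of length at most $\min(\bar s,2h)$. Each part is centred and is $\tilde O\big(\sqrt{\delta k}\min(s,h)/(Nh^2)\big)$. The parts fall into a bounded number of families of independent variables. Hoeffding's inequality gives
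$$
|\mathcal T(\Psi-\Psi^\circ)(x)|\preceq\frac{\sqrt{\delta k}\sqrt{sh}}{Nh^2}=\frac{\bar e\sqrt{\delta\rho s}}h ,
$$
with failure probability smaller than any power of $1/n$. The same holds for $h$ times the derivative in $x$. Take a union bound over $\delta$, $t^*$ and a fine polynomial grid of $x$, and use that $K''$ is Lipschitz. This shows that $\mathcal T(\Psi-\Psi^\circ)$ is controlled by rows 7 and 8.

*Step 5: the conditional mean.* The function $r^\circ=\mathcal T\Psi^\circ$ is controlled by $\bar r^\circ=\sqrt{\delta k}/(Nh)$. We have $\int N(\bar r^\circ)^2\le\delta/h^2$, which is negligible, and $\bar e\,\bar r^\circ$ is bounded by row 8. So only $\sum(\varepsilon_i-\iota_ie_i)r^\circ(U_i)$ remains.

For each grid point, $r^\circ$ is determined by $X_1,\dots,X_n$. Hoeffding's inequality and a union bound therefore give $|\sum\varepsilon_ir^\circ(U_i)|\preceq\sqrt\delta/h$. By (E1), (E3) and row 8, we may replace $\sum\iota_ie_ir^\circ(U_i)$ by
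$$
n\int_{\mathcal C}J\,(K_{h_0}\varphi_0-\varphi_0)\,r^\circ+n\int_{\mathcal C}J\,(K_{h_0}q_{\theta_0})\,r^\circ .\tag{16}
$$

The first integral equals $-\int\Psi^\circ\,d\phi_1$, where $\phi_1=K_{h_0}\{1_{\mathcal C}J(K_{h_0}\varphi_0-\varphi_0)\}/J$. The function $K_{h_0}\varphi_0-\varphi_0$ and its derivative are $O(h^2)$ on $\mathcal C$. With $|J'|\lesssim J/\rho$ this gives $\mathrm{TV}\,\phi_1\preceq h^2$. The integral is thus $\tilde O(h^2\sqrt{\delta n})=\tilde O(\lambda^{1/2}n^{-3/20})$.

The second integral equals $n\int Jq_{\theta_0}\phi_2$, where $\phi_2=K_{h_0}(1_{\mathcal C}Jr^\circ)/J$. The function $\phi_2$ is controlled by $\bar r^\circ$ and is determined by $X_1,\dots,X_n$. Lemma A.3 with $\delta=n^{-1/2}$ gives
$$
n\int_IJq_{\theta_0}=G_0(I)+\tilde O(N^{1/3})\qquad(|I|\le2h).\tag{17}
$$
By Hoeffding's inequality, $|\int\phi_2\,dG_0|\preceq\sqrt\delta/h$. By (E3), the remainder in (17) contributes $\tilde O(h^{-1}\int N^{1/3}\bar r^\circ)$. This is the first integral of row 8. Hence (16) is negligible, and so is (13). ∎

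***Proof of Proposition 4.4.*** For bounded $v$, the function $S\chi$ is the score of the path with parameter $\sigma\zeta_\chi$ and link $\varphi_0-\sigma a_{\zeta_\chi}$. This link is monotone for small $|\sigma|$. The scores for the link have closure $\{\varepsilon\phi(U):E\phi(U)^2<\infty\}$. The information identity gives
$$
P[S\chi\cdot\varepsilon\phi(U)]=-P[\xi_{\zeta_\chi}\phi(U)]=0 .
$$
Also $E[S\chi|X,Z,C]=0$, so $S\chi$ is orthogonal to the scores for the law of $(X,Z,C)$. Thus it is the efficient score. The same identity gives
$$
P(S\chi)^2=\int v^2d\mu+Q(\zeta_\chi,\zeta_\chi).\tag{18}
$$
The map $\chi\mapsto\zeta_\chi$ is compact and $Q$ is bounded. Hence $\mathcal I$ is the identity plus a compact operator, and it suffices to prove that $S$ is injective.

Let $S\chi=0$. On $\{\Delta=0,Y\ge\tau\}$ this gives $D\zeta_\chi=0$, so $t=0$ by (A4). On $\{\Delta=1,Y=\tau\}$ it then shows that $b^TZ$ is constant, so $b=0$. On $\{\Delta^\circ=1\}$ it gives $|v(y)|\lesssim\int_0^y|v|\,d\Lambda_0$, so $v=0$. ∎

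***Proof of Theorem 4.5.*** *Step 1: the rate $n^{-1/2}$.* By Theorem 4.2, Proposition 4.3 applies to $\hat\theta_n$. It also applies to $\tilde\theta$, whose local parameter is $\tilde\zeta=O_P(n^{-1/2})$. Write $d\hat\Lambda_n=(1+v)\,d\tilde\Lambda$ and $z=\hat\zeta_n-\tilde\zeta=(t,b,\int_0^\cdot v\,d\tilde\Lambda)$. Since $PM_1z=-\int v\,d\mu_n$, the inequality $L_n(\hat\theta_n)\ge L_n(\tilde\theta)-o_P(1/n)$ becomes
$$
\Phi_n(v)+\tfrac12Q(z,z)\le(P_n-P)M_1z-Q(z,\tilde\zeta)+o_P(n^{-1}+\|z\|^2).\tag{19}
$$
The class $\{M_1\zeta:|t|+|b|+\mathrm{TV}\,H\le1\}$ is small, so
$$
(P_n-P)M_1z=O_P(n^{-1/2})\Big(|t|+|b|+\int|v|\,d\mu_n\Big).
$$
As $\int|v|\,d\mu_n=O_P(1)$ and $z=o_P(1)$, (19) gives $\Phi_n(v)=o_P(1)$. Put $\sigma=|t|+|b|+\Phi_n(v)^{1/2}=o_P(1)$. By (4), the right side of (19) is $O_P(n^{-1/2})\sigma+o_P(n^{-1}+\sigma^2)$.

To bound the left side from below, divide $[0,\tau]$ into intervals of equal $\mu$-mass $\eta$. Let $\bar v$ be the $\mu_n$-average of $v$ on each interval, and let $\chi=(t,b,\bar v)$. By (4), $\|\bar v\|_\infty=o_P(1)$. Jensen's inequality then gives
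$$
\Phi_n(v)\ge\big(\tfrac12-o_P(1)\big)\int\bar v^2d\mu .
$$
By (4) and integration by parts against $1/w$, we have $\|z-\zeta_\chi\|\lesssim(\sqrt\eta+o_P(1))\sigma$. By Proposition 4.4, the form (18) is at least $c_0\|\chi\|^2$ for some $c_0\in(0,1)$. Apply the last display to the fraction $1-c_0$ of $\Phi_n(v)$. This yields
$$
\Phi_n(v)+\tfrac12Q(z,z)\ge c_0\Phi_n(v)+\tfrac{c_0}2(|t|^2+|b|^2)-(A\sqrt\eta+o_P(1))\sigma^2\ge c\sigma^2
$$
for small $\eta$. Hence $\sigma=O_P(n^{-1/2})$ and $\hat\zeta_n=O_P(n^{-1/2})$.

*Step 2: linearization.* Let $\chi=(t^*,b^*,v^*)$ range over a set on which $|t^*|+|b^*|+\|v^*\|_\infty+\mathrm{TV}\,v^*$ is bounded. Move $\hat\zeta_n$ by $\sigma n^{-1/2}z^*$, where $z^*=(t^*,b^*,\int_0^\cdot v^*d\hat\Lambda_n)$ and $\sigma$ is now a fixed real number. By Proposition 4.3, $nL_n$ changes by
$$
\sigma\sqrt n\Big\{\int v^*d\mu_n+P_nM_1z^*-Q(\hat\zeta_n,z^*)\Big\}+O_P(\sigma^2)+o_P(1).
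$$
This change is at most $o_P(1)$. Taking $\sigma$ small and of either sign shows that the expression in braces is $o_P(n^{-1/2})$, uniformly in $\chi$.

We have $\|z^*-\zeta_\chi\|=O_P(n^{-1/2})$ and $PM_1(z^*-\zeta_\chi)=-\int wv^*d\hat H_n$, where $\hat H_n=\hat\Lambda_n-\Lambda_0$. By asymptotic equicontinuity,
$$
P_nS\chi=\int wv^*d\hat H_n+Q(\hat\zeta_n,\zeta_\chi)+o_P(n^{-1/2}).\tag{20}
$$
The map $H\mapsto Q((0,0,H),\zeta_\chi)$ is integration against a signed measure of total variation $O(\|\chi\|)$. By Fubini's theorem,
$$
Q(\zeta,\zeta_\chi)=t^T\varkappa_1+b^T\varkappa_2+\int\varkappa_3\,dH,
$$
where $\varkappa_3$ has supremum and variation $O(\|\chi\|)$. By (18), $\mathcal I\chi=(\varkappa_1,\varkappa_2,v^*+\varkappa_3/w)$.

Now take $\chi=\mathcal I^{-1}f$, with the version $v^*=(c_31_{[0,y]}-\varkappa_3)/w$. It has uniformly bounded variation, so (20) applies. Its right side becomes $r_0c_1^T\hat t_n+c_2^T\hat b_n+c_3\hat H_n(y)+o_P(n^{-1/2})$. This is the claimed expansion.

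The functions $S\mathcal I^{-1}f$ form a small class, which gives weak convergence. By Proposition 4.4 they are the efficient influence functions. An estimator that is asymptotically linear with these influence functions is regular and efficient [21, Chapter 25]. ∎

***Proof of Corollary 4.6.*** Take $\lambda\asymp\log n$. The decomposition in Step 3 of the proof of Proposition 4.3 also holds at $x$. There $N\asymp n$, so $D\hat\zeta_n$, $\bar r^\circ$ and all functions in the table are $O(n^{-2/5-c})$. Hence $\hat p_n(x)-p_0(x)=e(u)+o_P(n^{-2/5})$. By (17) and (E3),
$$
e(u)=K_{h_0}\varphi_0(u)-\varphi_0(u)+\sum_{i=1}^n\frac{\varepsilon_iK_{h_0}(u-U_i)}{nJ(U_i)}+\tilde O(n^{-7/15}).
$$
Expand the bias and apply Lindeberg's theorem conditionally on $X_1,\dots,X_n$. ∎

***Proof of Theorem 4.7.*** By Proposition 4.1, (A5) and (A6) hold with $\kappa=2$. Consider the event that the subject with the smallest $U_i$ is censored and the subject with the largest $U_i$ is uncensored. Its probability is bounded away from zero, and we work on this event.

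Take $\delta=\eta h^2$; the lemmas apply after rounding a multiple of $\delta$ up to a dyadic value. Since $|U^t-U|\lesssim\delta\rho(U)$, with probability tending to one the same two subjects are extreme for all $|t|\le\delta$. Then $\hat\varphi_\theta=\alpha$ on $(-\infty,0]$ and $\hat\varphi_\theta=1-\alpha$ on $[1,\infty)$.

Given $\theta$ with $\|\zeta\|\le\delta$, let $\theta'=(\gamma,\beta,(1+\sigma)\Lambda)$ with $\sigma=\pm\delta$. We show that one sign increases $L_n$ by far more than $1/n$.

Put $a=a_{(0,0,\Lambda_0)}$. The two parameters share $t$, so $G_t-W_t$ cancels when (8) is applied to $q_{\theta'}-q_\theta$. In the interior $N\gtrsim n^{0.79}$, which gives $R(2h)/N\lesssim n^{-c}\delta h$. Split an interval into $O(\log n)$ short ones, and use Lemma A.6(b) near the ends. This gives, for all $|I|\le2h$,
$$
\Big|\int_I(\hat\varphi_{\theta'}-\hat\varphi_\theta+\sigma a1_{[0,1]})\Big|\preceq n^{-c}\delta h .
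$$
So $\hat p_{\theta'}-\hat p_\theta=(-\sigma\bar a+r)(U^t)$, where $\bar a=K_{h_t}(a1_{[0,1]})$ and $r$ is controlled by $n^{-c}\delta$.

Lemma A.4 and (E1) give $P_n|\hat p_\theta-p_0|\preceq h^2$. Also $|P_n\varepsilon r|\preceq n^{-c}\delta h^2$ by (E1) and (E3). Let $\dot l(p)$ be the score for $\sigma$ at $(\beta_0,\Lambda_0)$ when the incidence is $p$. Taylor's formula and the Donsker property give, uniformly in $\theta$,
$$
L_n(\theta')-L_n(\theta)=\sigma P\big[\dot l(\hat p_\theta)-\bar a(U^t)\psi_{\theta_0}(\hat p_\theta)\big]+O(\delta^2)+o_P(\delta h^2).\tag{21}
$$
The constant in $O(\delta^2)$ does not depend on $\eta\le1$.

Let $F=F_{\theta_0}(C|Z)$ and
$$
A_1(p)=E\frac{-(1-F)\log(1-F)}{1-pF},\qquad A_2(p)=E\frac F{p(1-pF)} .
$$
Since $P(\Delta=1|X,Z,C)=p_0F$, we find
$$
E[\dot l(p)|X]=(p_0-p)A_1(p),\qquad E[\psi_{\theta_0}(p)|X]=(p_0-p)A_2(p),\qquad a=(A_1/A_2)\circ\varphi_0 .
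$$
The expectation in (21) is therefore $P[(p_0-\hat p_\theta)\{A_1(\hat p_\theta)-\bar aA_2(\hat p_\theta)\}]$. On $\{\rho(U)\ge5h\}$ the expression in braces is $O(|\hat p_\theta-p_0|+h)$. By Lemma A.4 this region contributes $o(h^2)$.

Now let $U=vh$ with $0\le v\le5$. Write $\bar K(v)=\int_{-1}^vK$ and $p_*=\varphi_0(0)$. By Lemma A.2, uniformly,
$$
\hat p_\theta\to p_v:=\alpha+\bar K(v)(p_*-\alpha),\qquad\bar a\to\bar K(v)a(0).
$$
Near $0$ the density of $U$ is asymptotic to $g_0f_X(0,0)u$, where $g_0>0$ depends only on $\gamma_0$. So this layer contributes $h^2\{g_0f_X(0,0)c_-+o_P(1)\}$, with
$$
c_-=\int_0^1v\,(p_*-p_v)\{A_1(p_v)-\bar K(v)a(0)A_2(p_v)\}\,dv .
$$
In the same way the layer at $1$ contributes $h^2\{g_0f_X(1,1)c_++o_P(1)\}$. Neither constant depends on $f_X$.

To see that $c_->0$, write $A_1(p)/A_2(p)=pA_3(p)$. Then $A_3(p)>0$ is the mean of the decreasing function $-(1-F)\log(1-F)/F$ under the weights $F/(1-pF)$. Increasing $p$ tilts these weights towards large $F$, so $A_3$ is nonincreasing. For $0<v<1$ we have $\bar K(v)p_*<p_v<p_*$. Hence $p_vA_3(p_v)>\bar K(v)p_*A_3(p_*)$, and the integrand is positive.

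Give $\sigma$ the sign of $c_-f_X(0,0)+c_+f_X(1,1)$ and take $\eta$ small. Then (21) is at least $c\,\eta\,n^{-4/5}$ for every $\theta$ with $\|\zeta\|\le\eta n^{-2/5}$. No such $\theta$ maximizes $L_n$ up to $o_P(1/n)$. ∎

## References

[1] Amico, M., Van Keilegom, I. and Legrand, C. (2019). The single-index/Cox mixture cure model. *Biometrics* 75, 452–462.

[2] Balabdaoui, F., Durot, C. and Jankowski, H. (2019). Least squares estimation in the monotone single index model. *Bernoulli* 25, 3276–3310.

[3] Balabdaoui, F., Groeneboom, P. and Hendrickx, K. (2019). Score estimation in the monotone single-index model. *Scand. J. Stat.* 46, 517–544.

[4] Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.

[5] Dudley, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* 6, 899–929.

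[6] Farewell, V. T. (1982). The use of mixture models for the analysis of survival data with long-term survivors. *Biometrics* 38, 1041–1046.

[7] Foster, J. C., Taylor, J. M. G. and Nan, B. (2013). Variable selection in monotone single-index models via the adaptive LASSO. *Stat. Med.* 32, 3944–3954.

[8] Groeneboom, P. and Hendrickx, K. (2018). Current status linear regression. *Ann. Statist.* 46, 1415–1444.

[9] Klein, R. W. and Spady, R. H. (1993). An efficient semiparametric estimator for binary response models. *Econometrica* 61, 387–421.

[10] Lee, C. Y., Wong, K. Y. and Bandyopadhyay, D. (2024). Partly linear single-index cure models with a nonparametric incidence link function. *Stat. Methods Med. Res.* 33.

[11] Lu, W. (2008). Maximum likelihood estimation in the proportional hazards cure model. *Ann. Inst. Statist. Math.* 60, 545–574.

[12] Mammen, E. (1991). Estimating a smooth monotone regression function. *Ann. Statist.* 19, 724–740.

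[13] Marshall, A. W. (1970). Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference*, 174–176. Cambridge University Press.

[14] Murphy, S. A. (1995). Asymptotic theory for the frailty model. *Ann. Statist.* 23, 182–198.

[15] Murphy, S. A., van der Vaart, A. W. and Wellner, J. A. (1999). Current status regression. *Math. Methods Statist.* 8, 407–425.

[16] Musta, E., Patilea, V. and Van Keilegom, I. (2022). A presmoothing approach for estimation in the semiparametric Cox mixture cure model. *Bernoulli* 28, 2689–2715.

[17] Musta, E. and Yuen, T. P. (2024). Single-index mixture cure model under monotonicity constraints. *Electron. J. Stat.* 18, 3376–3436. Numbering follows arXiv:2211.09464.

[18] Severini, T. A. and Wong, W. H. (1992). Profile likelihood and conditionally parametric models. *Ann. Statist.* 20, 1768–1802.

[19] Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. *Math. Scand.* 2, 195–223.

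[20] Sy, J. P. and Taylor, J. M. G. (2000). Estimation in a Cox proportional hazards cure model. *Biometrics* 56, 227–236.

[21] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

[22] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[23] van der Vaart, A. W. and Wellner, J. A. (2011). A local maximal inequality under uniform entropy. *Electron. J. Stat.* 5, 192–203.

[24] Woodroofe, M. and Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statist. Sinica* 3, 501–515.
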